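# A DUAL ALGORITHM, WITH ARITHMETIC COST POLYNOMIAL IN log log(1/ε), FOR CONVEX QUADRATIC PROGRAMS WITH A FIXED NUMBER OF QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic function of $n$ variables is to be minimized subject to $m$ convex quadratic constraints, one of which is a ball. We give a dual algorithm that either proves infeasibility or finds a point that is feasible and optimal to within $\varepsilon$ for the scaled data. It takes $O(m^3\ell^2+m^6\ell)$ iterations, where $\ell=\lceil\log_2\log_2(8m/\varepsilon)\rceil$, and an iteration has at most two matrix factorizations and $2m+2$ solves. No constraint qualification, nondegeneracy condition or condition number is involved. For fixed $m$, the whole calculation needs $O(n^3\ell^2)+\ell^{O(1)}$ operations of exact real arithmetic. It follows that the solvability of any fixed number of convex quadratic inequalities, with rational data of length $L$, can be decided exactly in $O(n^3\log^2L)+(\log L)^{O(1)}$ such operations.

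## §1. The Problem

The subproblem of Celis, Dennis and Tapia (1985) is

$$\min_{d\in\Re^n}\ \Phi(d)=g^Td+\tfrac12d^TBd \tag{1.1}$$

subject to

$$\|d\|\le\Delta,\qquad \|A^Td+c\|\le\xi, \tag{1.2}$$

where the norm is Euclidean. Yuan (1991) solves it by a safeguarded Newton method in the two dual variables. Assuming that $B$ is positive definite and that (1.2) has a strictly feasible point, he proves global convergence. Under a further nondegeneracy condition he proves local superlinear convergence. Neither result bounds the work needed for a given accuracy.

Our aim is a superlinear rate that holds globally, with the same constants for every convex instance. We treat the more general problem

$$\min_{d\in\Re^n}\ f_0(d)\quad\text{subject to}\quad f_i(d)\le0,\quad i=1,\dots,m, \tag{1.3}$$

where each $f_i$ is quadratic with Hessian $F_i\succeq0$, and $f_1(d)=\|d\|^2-1$. We assume that the functions are scaled, and a point $d_0$ is known, so that

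$$f_i(d)\ge-1-\|d\|\ \ (d\in\Re^n),\qquad f_i(d_0)\le2\qquad(i=0,\dots,m),\qquad\max_{\|d\|\le1}f_0(d)\le1. \tag{1.4}$$

This can always be arranged with $d_0=0$, by dividing each nonzero $f_i$, $i\ne1$, by the sum of the moduli of its coefficients.

For (1.1)–(1.2) with $B\succeq0$ and $\xi>0$, another scaling makes the constraint errors relative. Choose a positive $\rho\ge\|g\|\Delta+\|B\|\Delta^2$, put

$$f_0(d)=\Phi(\Delta d)/\rho,\qquad f_2(d)=\|\Delta A^Td+c\|^2/\xi^2-1,$$

and let $d_0$ minimize $f_1+f_2$. If this minimum is positive, the problem is infeasible. Otherwise (1.4) holds.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. For a tolerance $\varepsilon\in(0,1)$ we write

$$\ell=\lceil\log_2\log_2(8m/\varepsilon)\rceil. \tag{1.5}$$

Our main result, Theorem 4.2, is that for fixed $m$ problem (1.3)–(1.4) can be solved, with errors at most $\varepsilon$ in the objective and the constraints, in

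$$O(n^3\ell^2)+\ell^{O(1)} \tag{1.6}$$

operations. Every operation is counted, including matrix-vector products and the work on small subproblems. The constants depend only on $m$.

For one constraint, Ye (1992) obtains a bound of order $n^3\log\log(1/\varepsilon)$. For two or more constraints, the earlier results known to us are of three kinds.

1. Interior point methods take $O(\sqrt m\log(1/\varepsilon))$ Newton steps (Nesterov and Nemirovskii, 1994). This count is exponential in $\ell$.

2. Algebraic methods need no convexity, but have a higher power of $n$. For two constraints, Sakaue, Nakatsukasa, Takeda and Iwata (2016) solve eigenvalue problems of order $n^2$, at a cost of order $n^6$. For general $m$ the exponent of $n$ grows with $m$ (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). It also grows with $m$ if the doubly logarithmic method of Renegar (1992) is applied directly to the dual problem.

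3. Fast local convergence is known under weaker conditions than Yuan's; see, for example, Hager (1999). Mohammad-Nezhad, Sampourmahani and Terlaky (2026) study the question for semidefinite programs without strict complementarity. An asymptotic rate, however, does not say how long one must wait for it.

The bound (1.6) is at once cubic in $n$ and polynomial in $\ell$. This allows us to take $\varepsilon$ below the algebraic separation bound, and so to decide feasibility exactly with a power of $n$ that does not depend on $m$.

Section 2 contains the estimates on which the method rests, the main one being Lemma 2.3. The algorithm is described in Section 3 and analysed in Section 4. Exact feasibility is the subject of Section 5, and Section 6 notes the limits of the results.

## §2. Dual Theory

For $\lambda\in\Re^m$ with positive components, define

$$\mathcal L(d,\lambda)=f_0(d)+\sum_{i=1}^m\lambda_if_i(d),\qquad H(\lambda)=F_0+\sum_{i=1}^m\lambda_iF_i\succ0. \tag{2.1}$$

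Let $d(\lambda)$ minimize $\mathcal L(\cdot,\lambda)$, and let $\Psi(\lambda)$ be the minimum value. Then $\Psi(\lambda)\le f_0(d)$ for every feasible $d$. Gradients are always taken with respect to $d$. With the notation $\|v\|_M^2=v^TMv$, we have

$$\mathcal L(x,\lambda)-\Psi(\lambda)=\tfrac12\|x-d(\lambda)\|_{H(\lambda)}^2=\tfrac12\|\nabla\mathcal L(x,\lambda)\|_{H(\lambda)^{-1}}^2. \tag{2.2}$$

We use the constants and the set

$$N=2^\ell,\qquad\delta=2^{-N}\le\frac{\varepsilon}{8m},\qquad K=4m^2\le\delta^{-2},\qquad\Omega=[\delta,\delta^{-1}]^m. \tag{2.3}$$

A pair $(x,\lambda)$ is said to *cover* the multiplier vector $\lambda'$ if

$$\mathcal L(x,\lambda')\le\Psi(\lambda)+\delta. \tag{2.4}$$

We shall see that a pair covering all of $\Omega$ solves the problem. First we bound the initial error.

**Lemma 2.1.** *For all $\lambda,\lambda'\in[\delta^2,\delta^{-2}]^m$,*

$$\mathcal L(d_0,\lambda')-\Psi(\lambda)\le\delta^{-8}. \tag{2.5}$$

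*Proof.* Both $1+\sum\lambda_i$ and $1+\sum\lambda_i'$ are at most $1+m\delta^{-2}\le\delta^{-3}$. Hence (1.4) gives $\mathcal L(d_0,\lambda')\le2\delta^{-3}$ and

$$\mathcal L(d,\lambda)\ge\delta^2\|d\|^2-\delta^{-3}(1+\|d\|)\ge-\delta^{-3}-\tfrac14\delta^{-8}$$

for every $d$. Since $\delta\le1/8$, (2.5) follows. ∎

For an integer vector $z\in[-N,N]^m$, consider the box

$$\Lambda=\Lambda(z)=\prod_{i=1}^m[a_i,Ka_i],\qquad a_i=2^{z_i}/(2m). \tag{2.6}$$

It lies in $[\delta^2,\delta^{-2}]^m$. Put $a_0=1$ and $G=\sum_{i=0}^ma_iF_i$, so that

$$G\preceq H(\lambda)\preceq KG\qquad(\lambda\in\Lambda). \tag{2.7}$$

The penalty function

$$P(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda)=f_0(x)+\sum_{i=1}^ma_i\max\{f_i(x),Kf_i(x)\} \tag{2.8}$$

is strongly convex. Let $x^*$ be its minimizer and $P^*=P(x^*)$. Then $\Psi\le P^*$ on $\Lambda$.

All our constructions on one box are invariant under linear changes of the variable $d$. Therefore we take $G=I$ in the proofs of Lemmas 2.2, 2.3 and 3.2.

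The next lemma is the standard analysis of the gradient mapping for minimax problems (Nesterov, 2004, Section 2.3), together with a bound on the dual value.

**Lemma 2.2.** *Let $x\in\Re^n$ and $\eta=P(x)-P^*$. Let $\lambda$ maximize the concave quadratic function*

$$\Theta(\lambda)=\mathcal L(x,\lambda)-\frac1{2K}\|\nabla\mathcal L(x,\lambda)\|_{G^{-1}}^2 \tag{2.9}$$

*on $\Lambda$, and put $x'=x-K^{-1}G^{-1}\nabla\mathcal L(x,\lambda)$. Then*

$$P(x')-P^*\le(1-1/K)\eta,\qquad P(x)-\Psi(\lambda)\le K\eta. \tag{2.10}$$

*Proof.* Define

$$Q(v)=\max_{\lambda'\in\Lambda}\big[\mathcal L(x,\lambda')+\nabla\mathcal L(x,\lambda')^T(v-x)\big]+\tfrac K2\|v-x\|^2.$$

By (2.7),

$$P(v)\le Q(v)\le P(v)+\tfrac{K-1}2\|v-x\|^2.$$

By the minimax theorem, $x'$ minimizes $Q$ and $Q(x')=\Theta(\lambda)$. For $v=x+(x^*-x)/K$, strong convexity gives

$$P(v)\le P(x)-\frac\eta K-\frac{K-1}{2K^2}\|x-x^*\|^2.$$

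Hence $P(x')\le Q(v)\le P(x)-\eta/K$, which is the first inequality.

Write $y=\nabla\mathcal L(x,\lambda)$. From $\Theta(\lambda)\ge P^*$ and $\mathcal L(x,\lambda)\le P(x)$ we get $\|y\|^2\le2K\eta$. Now (2.2) gives

$$\Psi(\lambda)\ge\mathcal L(x,\lambda)-\tfrac12\|y\|^2=\Theta(\lambda)-\frac{K-1}{2K}\|y\|^2\ge P^*-(K-1)\eta,$$

which is the second inequality. ∎

To go faster, we minimize $P$ on the affine space

$$T(\lambda)=d(\lambda)+\operatorname{span}\{H(\lambda)^{-1}\nabla f_i(d(\lambda)):\ i=1,\dots,m\}. \tag{2.11}$$

Its spanning vectors are the ones from which Newton's method forms the Hessian of $\Psi$. Subspaces built from solutions and their derivatives are familiar in parametric problems; compare Kangal, Meerbergen, Mengi and Michiels (2018).

Let $Y(x)$ be the matrix with columns $a_i\nabla f_i(x)$, $i=0,\dots,m$. We call the square roots of the $m+1$ eigenvalues of $Y(x^*)^TG^{-1}Y(x^*)$ the *critical levels* of the box. They are not known to the algorithm, and they may be zero or arbitrarily small. The next lemma shows that the subspace step is fast whenever the current error is far, in ratio, from every critical level. Splitting a vector by singular values is a device used for the Levenberg–Marquardt method by Fan and Yuan (2005). Here it is used without any error bound assumption.

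**Lemma 2.3.** *In the setting of Lemma 2.2, suppose that $E=\sqrt{2K\eta}>0$. Let $\sigma_+$ be the least critical level that is at least $E$, and let $\sigma_-$ be the greatest one below $E$. Put $\sigma_+=\infty$ or $\sigma_-=0$ if there is no such level. Then*

$$\min_{T(\lambda)}P-P^*\le KE^2\min\Big\{1,\ K^{3/2}\Big(\frac E{\sigma_+}+\frac{\sigma_-}E\Big)\Big\}. \tag{2.12}$$

*Proof.* Write $d=d(\lambda)$, $H=H(\lambda)$, $T=T(\lambda)$, $Y_*=Y(x^*)$ and $u=(1,\lambda_1/a_1,\dots,\lambda_m/a_m)^T$. Then

$$Y(d)u=0,\qquad Y_*u=H(x^*-d). \tag{2.13}$$

The first equation shows that $T=d+\operatorname{range}(H^{-1}Y(d))$. Since $\mathcal L(x^*,\lambda)\le P^*\le P(x)$, relations (2.2) and (2.10) give

$$\|x^*-d\|\le\|x^*-d\|_H\le E. \tag{2.14}$$

Let $v$ be the point of $T$ nearest to $x^*$ in the norm $\|\cdot\|_H$, and put $r=v-x^*$. By orthogonality,

$$Y(d)^Tr=0,\qquad\|r\|_H\le E,\qquad\|v-d\|_H\le E.$$

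In particular $r^T\nabla\mathcal L(d,\lambda')=0$ for every $\lambda'\in\Lambda$. Since $\mathcal L(\cdot,\lambda')$ is quadratic,

$$\mathcal L(v,\lambda')-\mathcal L(x^*,\lambda')=r^T\nabla\mathcal L\Big(\frac{v+x^*}2,\lambda'\Big)=r^TH(\lambda')\Big(\frac{v+x^*}2-d\Big)\le KE\|r\|_H.$$

Maximizing over $\lambda'$, we obtain

$$P(v)-P^*\le KE\|r\|_H. \tag{2.15}$$

This proves the bound $KE^2$.

For the other bound, let $h$ be the orthogonal projection of $u$ on the span of the eigenvectors of $Y_*^TY_*$ whose eigenvalues are at least $E^2$. By (2.13) and (2.14), $\|Y_*u\|\le\sqrt KE$. Also $\|u\|\le K\sqrt{m+1}\le K^{3/2}$. Therefore

$$\|h\|\le\sqrt KE/\sigma_+,\qquad\|Y_*(u-h)\|\le K^{3/2}\sigma_-. \tag{2.16}$$

The point $w=d+H^{-1}Y(d)h$ lies in $T$, and (2.13) gives

$$H(x^*-w)=Y_*(u-h)+\Big(\sum_{i=0}^mh_ia_iF_i\Big)(x^*-d).$$

The matrices $a_iF_i$ are positive semidefinite and sum to $I$, so the matrix in parentheses has norm at most $\|h\|$. Using $H\succeq I$, we find

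$$\|r\|_H\le\|x^*-w\|_H\le\|H(x^*-w)\|\le K^{3/2}\sigma_-+\sqrt KE^2/\sigma_+.$$

Substitution in (2.15) gives (2.12). ∎

Finally, a pair that covers one box covers much more. We give every vector $s,z\in\mathbb Z^m$ an extra component $s_0=z_0=0$, and define *cells* and *sectors* by

$$C(s)=\prod_{i=1}^m[2^{s_i},2^{s_i+1}],\qquad W_j(z)=\Big\{s\in\mathbb Z^m:\ s_j-z_j=\max_{0\le i\le m}(s_i-z_i)\Big\},\quad j=0,\dots,m. \tag{2.17}$$

**Lemma 2.4.** *Suppose that $(x,\lambda)$ covers $\Lambda(z)$. Let $b_j$ be the least of the numbers*

$$b_0=f_0(x)-\Psi(\lambda)-\delta,\qquad b_i=2^{z_i}f_i(x),\quad i=1,\dots,m. \tag{2.18}$$

*Then $(x,\lambda)$ covers $C(s)$ for every $s\in W_j(z)$.*

*Proof.* Put $t_0=1$ and $t_i=2^{-z_i}\lambda_i'$. Then $\lambda'$ is covered if and only if $\sum_{i=0}^mb_it_i\le0$. Let $\pi$ be the sum of the positive $b_i$. We may assume $\pi>0$.

Put $v_i=2m$ if $b_i>0$, and $v_i=1$ otherwise. The values $t_i=v_i/v_0$ correspond to a point of $\Lambda(z)$, so $\sum b_iv_i\le0$. At most $m$ of the $b_i$ are negative. Hence $b_j<0$ and $2m\pi\le m|b_j|$.

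If $\lambda'\in C(s)$ and $s\in W_j(z)$, then $t_i\le2t_j$ for all $i$. Therefore $\sum b_it_i\le(2\pi-|b_j|)t_j\le0$. ∎

## §3. A Dual Algorithm

The method has two levels. The inner level covers one box. At each iteration it takes the better of the two steps in Lemmas 2.2 and 2.3. The first step carries the error past a critical level, and the second carries it quickly to the next one.

**Algorithm 3.1** (for a box $\Lambda$).

Step 0. Set $x=d_0$ and factorize $G$.

Step 1. Find $\lambda\in\Lambda$ that maximizes (2.9), and form $x'$ as in Lemma 2.2.

Step 2. Factorize $H(\lambda)$, and calculate $d(\lambda)$ and $\Psi(\lambda)$. If $P(x)-\Psi(\lambda)\le\delta$, return $(x,\lambda)$.

Step 3. Find $x''\in T(\lambda)$ with $P(x'')\le\min_{T(\lambda)}P+\delta/(2K)$.

Step 4. Replace $x$ by whichever of $x'$ and $x''$ has the smaller value of $P$, and go to Step 1.

An *iteration* is one pass through these steps. It uses one factorization (two if Step 0 is included), at most $2m+2$ solves, and $O(m^2)$ products of a matrix $F_i$ with a vector. These provide the coefficients of $\Theta$ and of the restrictions of the $f_i$ to $T(\lambda)$. We use the Cholesky factorization in its form without square roots. The returned pair covers $\Lambda$.

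What remains of Steps 1 and 3 are problems in at most $m$ variables. For Step 3 we use the following case of the main theorem of Renegar (1992).

> Let a set $Z\subset\Re^m$ be defined by a first-order formula over the reals in which the number of variables, the number of polynomials and their degrees are bounded by constants. The coefficients may be arbitrary real numbers. Suppose that $0<\omega<R$ and that $Z$ has a point of norm at most $R$. Then $O(\log\log(3+R/\omega))$ operations suffice to construct a list of $O(1)$ points, at least one of which is within distance $\omega$ of $Z$.

**Lemma 3.2.** *For fixed $m$, once their coefficients are formed, the small problems in Steps 1 and 3 can be solved in $O(\ell)$ operations.*

*Proof.* In Step 1, consider a maximizer that lies in a face of $\Lambda$ of least dimension. It is the only stationary point of $\Theta$ on the affine hull of that face, since otherwise a line of maximizers would reach a smaller face. So it is enough to solve one linear system for each of the $3^m$ faces and to compare the solutions that lie in $\Lambda$.

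In Step 3, write $T=T(\lambda)$ and choose a basis for its directions by elimination. Let $Z$ be the set of vectors $(\hat\lambda_i/a_i)_{i=1}^m$ such that $(\hat x,\hat\lambda)$ is a saddle point of $\mathcal L$ on $T\times\Lambda$ for some $\hat x$. It is a nonempty subset of $[1,K]^m$. The saddle point conditions are stationarity on $T$ and one inequality for each vertex of $\Lambda$. Thus the size of the formula for $Z$ depends only on $m$.

Apply Renegar's theorem with $R=mK$ and $\omega=\delta^{19}$, at a cost of $O(\ell)$ operations. Project each listed point on $[1,K]^m$, and minimize $\mathcal L(\cdot,\tilde\lambda)$ on $T$ for the corresponding $\tilde\lambda\in\Lambda$. Let $x''$ be the one of these minimizers with the least value of $P$.

To check the accuracy, take a listed $\tilde\lambda$ and a saddle point $(\hat x,\hat\lambda)$ with $|\tilde\lambda_i-\hat\lambda_i|\le a_i\omega$ for all $i$. Let $\tilde x$ be the minimizer for $\tilde\lambda$. The algorithm never increases $P$, so Lemma 2.1 gives $\eta\le\delta^{-8}$ and $P^*-\Psi(\lambda')\le\delta^{-8}$ for all $\lambda'\in\Lambda$. The point $\hat x$ minimizes $P$ on $T$, so Lemma 2.3 gives $P(\hat x)\le P^*+2K^2\eta$. By (2.2),

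$$\|\nabla\mathcal L(\hat x,\lambda')\|\le\Gamma\quad(\lambda'\in\Lambda),\qquad\text{where }\Gamma^2=6K^3\delta^{-8}.$$

Taking the difference of two such gradients, we get $\|a_i\nabla f_i(\hat x)\|\le2\Gamma$ for $i\ge1$.

Put $e=\tilde x-\hat x$. Both $\nabla\mathcal L(\tilde x,\tilde\lambda)$ and $\nabla\mathcal L(\hat x,\hat\lambda)$ are orthogonal to $e$. Therefore

$$\|e\|^2\le e^TH(\tilde\lambda)e=e^T\big(\nabla\mathcal L(\hat x,\hat\lambda)-\nabla\mathcal L(\hat x,\tilde\lambda)\big)\le2m\Gamma\omega\|e\|.$$

It follows from (2.3) that

$$P(x'')-P(\hat x)\le\Gamma\|e\|+\tfrac K2\|e\|^2\le3m\Gamma^2\omega\le18m\delta^5\le\delta/(2K).\qquad∎$$

The outer level keeps a set $S\subset\{-N,\dots,N-1\}^m$ that indexes the cells not yet known to be covered. It chooses $z$ so that every sector $W_j(z)$ contains a fixed share of $S$. This extends Ye's (1992) bisection on the exponent of a single multiplier. Chen, Li and Yannakakis (2024) search for fixed points by balanced points of a similar kind. The function (3.1) below is a tropical Fermat–Weber objective of the type studied by Comăneci and Joswig (2024), and the rounding in (3.2) is standard in discrete convex analysis (Murota, 2003).

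Listing $S$ would cost a power of $\log(1/\varepsilon)$, so we store only the sectors that have been removed.

**Lemma 3.3.** *Let $S$ be obtained from $\{-N,\dots,N-1\}^m$ by removing $J$ sectors whose apexes are integer points of $[-N,N]^m$. If $S\ne\emptyset$, there is an integer vector $z\in[-N,N]^m$ with*

$$|S\cap W_j(z)|\ge|S|/(m+1),\qquad j=0,\dots,m.$$

*For fixed $m$, one can find such a $z$, or find that $S$ is empty, in $(J+\ell)^{O(1)}$ bit operations.*

*Proof.* Suppose $S\ne\emptyset$. For $z\in\Re^{m+1}$ define the convex function

$$\gamma(z)=\sum_{s\in S}\max_{0\le i\le m}(s_i-z_i)+\frac{|S|}{m+1}\sum_{i=0}^mz_i. \tag{3.1}$$

It is unchanged when the same number is added to every $z_i$, and it tends to infinity with $\max z_i-\min z_i$. So it has a minimizer $z$ on $\mathbb Z^{m+1}$ with $z_0=0$. For any such minimizer and any coordinate vector $e_j$,

$$0\le\gamma(z-e_j)-\gamma(z)=|S\cap W_j(z)|-|S|/(m+1).$$

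In particular every sector meets $S$. A point of $S\cap W_j(z)$ shows that $z_j\le N$, and a point of $S\cap W_0(z)$ shows that $z_j\ge-N$. This proves existence.

Next we compute $|S|$, and $\gamma(z)$ for rational $z$. For each pair $i<j$, mark on the real line the number $z_i-z_j$ and the corresponding differences for the $J$ apexes. The marks divide the range of $s_i-s_j$ into $O(J+1)$ points and open intervals. Choosing one of these for each pair divides the grid into $(J+2)^{O(1)}$ pieces. Each piece is the set of integer points of a rational polytope. On each piece, membership of $S$ and the indices that attain the maximum in (3.1) are constant.

In fixed dimension, the integer points of a rational polytope can be counted in polynomial time (Barvinok, 1994). The sum of $s_j+N$ over a piece is also such a count, namely of the pairs $(s,t)$ with $1\le t\le s_j+N$. Hence $|S|$ and $\gamma(z)$ are computable in time polynomial in $J$, $\ell$ and the length of $z$.

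Finally, for real $z$ with $z_0=0$,

$$\gamma(z)=\int_0^1\gamma(\lfloor z_0+t\rfloor,\dots,\lfloor z_m+t\rfloor)\,dt. \tag{3.2}$$

Indeed, $s_i-\lfloor z_i+t\rfloor=\lceil s_i-z_i-t\rceil$, the ceiling commutes with the maximum, and $\int_0^1\lceil y-t\rceil dt=\int_0^1\lfloor y+t\rfloor dt=y$. Thus the real and integer minima of $\gamma$ agree.

A convex function given by an evaluation oracle can be minimized on a cube, to any prescribed accuracy, in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Section 4.3). So we can find a rational $z$ with $z_0=0$ and $\gamma(z)<\min\gamma+1/(m+1)$. At most $m+1$ different integer vectors occur in (3.2), and one of them has value at most $\gamma(z)$. It is an exact minimizer, because $(m+1)\gamma$ takes integer values on integer vectors. ∎

The complete method is as follows.

**Algorithm 3.4.**

Step 0. Calculate $\ell$ and $\delta$ by repeated squaring. Set $S=\{-N,\dots,N-1\}^m$ and $J=0$.

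Step 1. If $S=\emptyset$, go to Step 4. Otherwise find $z$ by Lemma 3.3.

Step 2. Increase $J$ by one. Apply Algorithm 3.1 to $\Lambda(z)$, and call the result $(x^J,\lambda^J)$.

Step 3. Find the index $j$ of Lemma 2.4, remove $W_j(z)$ from $S$, and go to Step 1.

Step 4. Let $\bar\lambda$ be the $\lambda^k$ with the greatest value of $\Psi$. Find weights $t_k\ge0$, summing to one, that minimize

$$\max_{\lambda\in\Omega}\sum_{k=1}^Jt_k\mathcal L(x^k,\lambda). \tag{3.3}$$

Return $\bar d=\sum t_kx^k$ and $\bar\lambda$.

The minimization of (3.3) is the linear program

$$\min_{t,p,q\ge0}\Big\{\sum_kt_kf_0(x^k)+\sum_{i=1}^m(p_i/\delta-\delta q_i):\ \sum_kt_k=1,\ \sum_kt_kf_i(x^k)=p_i-q_i\ \ (1\le i\le m)\Big\}.$$

It has $m+1$ equations. For fixed $m$, it is solved in $(J+1)^{O(1)}$ operations by trying all bases.

## §4. Convergence Properties

We first count the iterations on one box. The argument alternates short steps near a few special scales with long steps between them, a pattern that also appears in the linear programming method of Vavasis and Ye (1996).

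**Lemma 4.1.** *Algorithm 3.1 stops after $O(m\ell+m^4)$ iterations, with an absolute constant.*

*Proof.* Let $\eta_k$ be the value of $P(x)-P^*$ at the start of iteration $k$. Put $E_k=\sqrt{2K\eta_k}$ and $y_k=-\log_2E_k$. We consider only iterations that do not stop in Step 2. For these, Lemmas 2.1 and 2.2 give

$$2\delta<E_k^2\le2K\delta^{-8}. \tag{4.1}$$

So all the $y_k$ lie in an interval $I$ of length at most $6N$. By (2.10),

$$y_{k+1}\ge y_k+1/(2K). \tag{4.2}$$

Let $D_k$ be the distance from $y_k$ to the set of numbers $-\log_2\sigma$, where $\sigma$ runs over the nonzero critical levels. If there are none, let $D_k=\infty$. Both ratios in (2.12) are at most $2^{-D_k}$, so Step 3 gives

$$E_{k+1}^2\le4K^{7/2}2^{-D_k}E_k^2+\delta.$$

If iteration $k+1$ does not stop either, then $\delta<E_{k+1}^2/2$. Since $K\ge4$, it follows that $E_{k+1}^2\le K^52^{-D_k}E_k^2$. Therefore

$$y_{k+1}\ge y_k+D_k/4\qquad\text{whenever }D_k\ge10\log_2K. \tag{4.3}$$

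The numbers $-\log_2\sigma$ divide $I$ into at most $m+2$ intervals. Let $[\alpha,\beta]$ be one of them. If $y_k$ lies in it, then $D_k\ge\min\{y_k-\alpha,\beta-y_k\}$.

By (4.2), only $O(K\log K)$ of the $y_k$ are within $10\log_2K$ of $\alpha$ or $\beta$. For the others in $[\alpha,\beta]$, (4.3) applies. In the left half of the interval, a step multiplies $y_k-\alpha$ by at least $5/4$. In the right half, a step either leaves the interval or multiplies $\beta-y_k$ by at most $3/4$. These distances lie between $1$ and $6N$, so there are $O(\log N)=O(\ell)$ such steps.

The total is $O(m(\ell+K\log K))$, which is $O(m\ell+m^4)$. ∎

The main result follows.

**Theorem 4.2.** *Let $f_0,\dots,f_m$ be convex quadratic functions that satisfy (1.4), with $f_1(d)=\|d\|^2-1$, and let $0<\varepsilon<1$. Algorithm 3.4 stops after a total of*

$$O(m^3\ell^2+m^6\ell) \tag{4.4}$$

*iterations, with an absolute constant. Its output satisfies one of the following:*

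1) *$\Psi(\bar\lambda)>1$, and problem (1.3) is infeasible;*

2) *$f_i(\bar d)\le\varepsilon$ for $i=1,\dots,m$, and $f_0(\bar d)\le\Psi(\bar\lambda)+\varepsilon$. In particular $f_0(\bar d)\le f_0(d)+\varepsilon$ for every feasible $d$.*

*For fixed $m$, the total number of operations is $O(n^3\ell^2)+\ell^{O(1)}$, where the constants depend only on $m$.*

*Proof.* Each pass through Step 3 removes at least the fraction $1/(m+1)$ of $S$. Hence

$$J\le1+m(m+1)\ln(2N)=O(m^2\ell),$$

and Lemma 4.1 gives (4.4).

For fixed $m$, an iteration costs $O(n^3+\ell)$ operations by Lemma 3.2. Each power $2^{z_i}$ costs $O(\ell)$ operations by repeated squaring. The choices of $z$ and the linear program cost $\ell^{O(1)}$ operations, and forming $\bar d$ costs $O(n\ell)$. This proves the operation count.

The cells of the initial grid fill $\Omega$. By Lemma 2.4, when $S$ is empty every point of $\Omega$ is covered by some pair $(x^k,\lambda^k)$. The convexity of $\mathcal L(\cdot,\lambda)$ and the minimax theorem give

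$$\max_{\lambda\in\Omega}\mathcal L(\bar d,\lambda)\le\min_t\max_{\lambda\in\Omega}\sum_kt_k\mathcal L(x^k,\lambda)=\max_{\lambda\in\Omega}\min_k\mathcal L(x^k,\lambda)\le\Psi(\bar\lambda)+\delta. \tag{4.5}$$

Thus $(\bar d,\bar\lambda)$ covers $\Omega$, which means that

$$f_0(\bar d)+\sum_{i=1}^m\max\{\delta f_i(\bar d),\ f_i(\bar d)/\delta\}\le\Psi(\bar\lambda)+\delta. \tag{4.6}$$

If $\Psi(\bar\lambda)>1$, there is no feasible point, because $f_0\le1$ on the unit ball.

Suppose instead that $\Psi(\bar\lambda)\le1$. Put $r=\|\bar d\|$ and $\nu=\max\{0,f_1(\bar d),\dots,f_m(\bar d)\}$. From (1.4), (4.6) and $m\delta\le1/8$,

$$\nu/\delta\le1+\delta+(1+m\delta)(1+r)\le\tfrac98(2+r).$$

Since $r^2-1\le\nu$ and $\delta\le1/8$, this forces $r\le2$. Hence $\nu\le9\delta/2\le\varepsilon$. Moreover $f_i(\bar d)\ge-3$ for each $i$, so (4.6) gives

$$f_0(\bar d)\le\Psi(\bar\lambda)+(3m+1)\delta\le\Psi(\bar\lambda)+\varepsilon.\qquad∎$$

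To compare this with Theorems 4.2 and 4.3 of Yuan (1991), we express it as a rate of convergence.

**Corollary 4.3.** *Let problem (1.3)–(1.4) be feasible, with optimal value $f^*$. Run Algorithm 3.4 successively with $\varepsilon_j=2^{-2^{2^j}}$, $j=1,2,\dots$, and let $d_k$ be the latest output after $k$ iterations in all. There are positive constants $c_m$ and $k_m$, depending only on $m$, such that*

$$\max\{f_0(d_k)-f^*,\ f_1(d_k),\dots,f_m(d_k)\}\le2^{-2^{c_m\sqrt k}}\qquad(k\ge k_m). \tag{4.7}$$

*If in addition $F_0\succ0$ and there is a strictly feasible point, then $d_k$ converges R-superlinearly to the solution $d^*$.*

*Proof.* By (4.4), the first $j$ runs take at most $C4^j$ iterations, where $C$ depends only on $m$. For $k\ge4C$, the index $j$ of the last completed run satisfies $C4^{j+1}>k$. This gives (4.7).

Under the additional assumptions there is an optimal multiplier $\lambda^*\ge0$, and

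$$\tfrac12\|d_k-d^*\|_{F_0}^2\le\mathcal L(d_k,\lambda^*)-f^*\le\Big(1+\sum_i\lambda_i^*\Big)2^{-2^{c_m\sqrt k}}.\qquad∎$$

For two constraints, one factor $\ell$ can be removed from the cubic term, which then has the order of Ye's bound for one constraint. The idea of eliminating one of the two multipliers by an inner calculation goes back to Zhang (1992).

**Theorem 4.4.** *Let $m=2$, and count a square root as one operation. Under the assumptions of Theorem 4.2, an output satisfying 1) or 2) can be found in $O(n^3\ell+n\ell^3)+\ell^{O(1)}$ operations.*

*Proof.* Fix $\lambda_2=2^j$, where $|j|\le N$, and regard $f_0+\lambda_2f_2$ as an objective with the single constraint $f_1$. One of the two Hessians is positive definite. A Cholesky factorization and a Householder reduction therefore give, in $O(n^3)$ operations, variables in which both Hessians are tridiagonal.

Apply Algorithm 3.4 to this problem, keeping the values of $d_0$, $N$ and $\delta$ that belong to the original problem. The analysis up to (4.5) uses the scaling and the ball constraint only through (2.5) and $H(\lambda)\succ0$, and both properties are inherited. Each iteration now costs $O(n+\ell)$ operations. Thus $O(n^3+n\ell^2)+\ell^{O(1)}$ operations give a pair $(x,\lambda)$ that covers the segment $[\delta,\delta^{-1}]\times\{2^j\}$.

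If $f_2(x)\le0$, this pair covers every point of $\Omega$ whose second component is at least $2^j$. Otherwise it covers every point whose second component is at most $2^j$. Hence $\ell+1$ bisection steps on $j$ cover all of $\Omega$ outside one strip $2^j\le\lambda_2\le2^{j+1}$.

Repeat the procedure with the two constraints exchanged. The Hessian of $f_0+\lambda_1f_1$ is positive definite, so the same reduction applies. What remains uncovered lies in one cell $C(z)\subset\Lambda(z)$. One call of Algorithm 3.1 covers it in $O(n^3\ell+\ell^2)$ operations.

Finally, apply Step 4 of Algorithm 3.4 to the $O(\ell)$ pairs obtained. Then (4.5) holds, and the proof of Theorem 4.2 gives 1) or 2). ∎

## §5. Exact Feasibility

The critical points of a generic problem with $m$ active quadratic constraints have algebraic degree $2^m\binom nm$ (Nie and Ranestad, 2009). A method that writes down their defining polynomials must therefore pay a power of $n$ that grows with $m$. Theorem 4.2 lets us pay only a power of the logarithm of this degree. No ball constraint is assumed in this section.

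We use two known bounds, in both of which $m$ is fixed.

(a) If $m$ quadratic equations with rational coefficients have a real solution, then they have one of norm at most $2^{L^{O(1)}}$, where $L$ bounds both the length of the data and the number of variables. This follows from the bounds of Grigoriev and Pasechnik (2005) on the degrees and bit lengths of their sample points.

(b) Consider an existential formula with one free variable, a fixed number of quantified variables, and a fixed number of integer polynomials whose degrees and coefficient lengths are $L^{O(1)}$. It is equivalent to a quantifier-free formula in integer polynomials whose degrees and coefficient lengths are $L^{O(1)}$ (Basu, Pollack and Roy, 2006, Theorem 14.16).

**Theorem 5.1.** *Fix $m$. Let $h_1,\dots,h_m$ be convex quadratic functions on $\Re^n$ with rational coefficients, and let a bound $L\ge n+2$ on their total bit length be given. Whether the system*

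$$h_i(d)\le0,\qquad i=1,\dots,m, \tag{5.1}$$

*has a real solution can be decided exactly in $O(n^3\log^2L)+(\log L)^{O(1)}$ operations, where the constants depend only on $m$.*

*Proof.* Apply (a) to the equations $h_i(d)+s_i^2=0$. It gives an integer $p=O(\log L)$ such that (5.1), if solvable, has a solution of norm at most $\Delta=2^{2^p}$. The number $\Delta$ is formed by $p$ squarings.

Replace $d$ by $\Delta d$, scale the functions as in Section 1, add the unit ball, and take $f_0=0$. We obtain a problem (1.3)–(1.4) with constraints $f_1,\dots,f_{m+1}$, which is feasible if and only if (5.1) is solvable. Its coefficients are rationals of length $L^{O(1)}$.

Let $\theta^*=\min_d\max_{i\ge1}f_i(d)$. The minimum is attained, and feasibility means $\theta^*\le0$. We claim that

$$\theta<\theta^*\iff\min_d\sum_{i=1}^{m+1}w_i(f_i(d)-\theta)>0\quad\text{for some }w_1,\dots,w_{m+1}>0. \tag{5.2}$$

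The implication from right to left is clear. For the converse, the inequalities $f_i(d)<\theta^*$ have no common solution. By the theorem of the alternative for convex functions (Rockafellar, 1970, Theorem 21.1), some $w\ge0$ with $\sum w_i=1$ satisfies $\sum w_i(f_i(d)-\theta)\ge\theta^*-\theta>0$ for all $d$. Since $\sum(f_i-\theta)$ is bounded below, we may add a small positive number to every $w_i$. This proves (5.2).

For positive $w$, the quadratic function in (5.2) has a positive definite Hessian. By the Schur complement formula, its minimum has the sign of the determinant of its symmetric coefficient matrix of order $n+1$. After denominators are cleared, this determinant is an integer polynomial in $(w,\theta)$ whose degree and coefficient lengths are $L^{O(1)}$.

By (b), the half-line $\{\theta<\theta^*\}$ is described by the signs of integer polynomials in $\theta$ with coefficient lengths $L^{O(1)}$. Its end point $\theta^*$ is a root of one of them that is not identically zero. Cauchy's bound for nonzero roots now gives an integer $q=O(\log L)$ such that

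$$\theta^*\le0\qquad\text{or}\qquad\theta^*>2^{-2^q}. \tag{5.3}$$

Run Algorithm 3.4 with $\varepsilon=2^{-2^q}$, so that $\ell=O(\log L)$. If $\Psi(\bar\lambda)>1$, the system has no solution. Otherwise Theorem 4.2 gives $\theta^*\le\varepsilon$, and (5.3) shows that there is a solution. The operation count is that of Theorem 4.2. ∎

Adding the inequality $\Phi(d)\le t$ to (1.2), we can decide at the same cost whether the optimal value of a convex rational instance of (1.1)–(1.2) is at most a given rational number $t$. This includes the case when the two constraint sets only touch.

## §6. Discussion

The method does not need to detect or remove degeneracy. On each box, near dependence of the gradients slows the subspace step only around $m+1$ values of the error, and Lemma 4.1 charges for each of them once. Hence the bounds do not depend on strict complementarity, on the uniqueness or existence of optimal multipliers, or on the smallest eigenvalue of $B$.

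The results concern exact arithmetic at unit cost. The numbers in Theorem 5.1 can be very long, and no improvement in bit complexity is claimed. The algebraic feasibility tests cited in Section 1 also keep two advantages: their operation counts do not depend on $L$, and they allow nonconvex functions. Convexity is essential to (2.7), so an indefinite $B$ is not covered here.

The number of iterations is polynomial in $m$, but our bounds for the small calculations are not. The algorithm has not been implemented, and we do not claim that it is faster in practice than Newton's method on a well-conditioned problem.

The estimate (4.7) is a global R-rate for the errors, and it does not assert a Q-rate for the multipliers. We do not know whether the term $n^3\ell^2$ can be reduced to $n^3\ell$ when $m\ge3$.

## References

[1] A.I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.*, **10** (1993), 1–13.

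[2] A.I. Barvinok, A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, *Math. Oper. Res.*, **19** (1994), 769–779.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[4] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.

[5] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in: *Numerical Optimization*, SIAM, Philadelphia, 1985, 71–82.

[6] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, in: *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[7] A. Comăneci and M. Joswig, Tropical medians by transportation, *Math. Programming*, **205** (2024), 813–839.

[8] J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing*, **74** (2005), 23–39.

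[9] D. Grigoriev and D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity*, **14** (2005), 20–52.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] W.W. Hager, Stabilized sequential quadratic programming, *Comput. Optim. Appl.*, **12** (1999), 253–273.

[12] F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, A subspace method for large-scale eigenvalue optimization, *SIAM J. Matrix Anal. Appl.*, **39** (2018), 48–82.

[13] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.

[14] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

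[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[17] J. Nie and K. Ranestad, Algebraic degree of polynomial optimization, *SIAM J. Optim.*, **20** (2009), 485–502.

[18] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.*, **21** (1992), 1008–1025.

[19] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, *SIAM J. Optim.*, **26** (2016), 1669–1694.

[21] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming*, **74** (1996), 79–120.

[22] Y. Ye, A new complexity result on minimization of a quadratic function with a sphere constraint, in: *Recent Advances in Global Optimization*, Princeton University Press, Princeton, 1992, 19–31.

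[23] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.

[24] Y. Zhang, Computing a Celis–Dennis–Tapia trust-region step for equality constrained optimization, *Math. Programming*, **55** (1992), 109–124.
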